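# Lossless Second-Order Pooling with Θ(√(mn)) Random Fourier Features

Claude

*Autonomous unpublished manuscript*

**Abstract**—An image with $m$ feature vectors in $\mathbb R^n$ can be represented by the covariance matrix of $D$ random Fourier features of these vectors. This approximation of an infinite-dimensional covariance operator has been justified in the limit $D\to\infty$, but it is used with $D$ smaller than $m$. We determine, up to a constant factor, when it stops losing information. For large $m$ and $n\le m^{1/6}$, we prove that $(2+\varepsilon)\sqrt{mn}$ random frequencies almost surely suffice for the second-moment matrix to determine every multiset of $m$ points in $\mathbb R^n$. The centered covariance determines it up to one explicit ambiguity. About $\sqrt{mn/2}$ frequencies are necessary, whereas mean pooling needs $mn/2$. On a fixed bounded domain, the approximate and exact Log-Hilbert-Schmidt distances then vanish on exactly the same pairs of images. We also treat arbitrary weights, at a polylogarithmic cost in fixed dimension. The proofs use the Ax–Schanuel theorem to show that the pairwise sums of $D$ random frequencies impose quadratically many conditions on an exponential sum.

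## 1 INTRODUCTION

A covariance descriptor summarizes an image by the second-order statistics of its local features. Applying a kernel to the features first gives a covariance operator on a reproducing kernel Hilbert space (RKHS). Such operators can be compared in the Log-Hilbert-Schmidt (Log-HS) distance [13], at a cost of $O(m^3)$ per pair of images with $m$ feature vectors each.

Minh, San Biagio, Bazzani and Murino [12] made this approach scalable by replacing the kernel with $D$ random Fourier features [15]. They justify the replacement by convergence as $D\to\infty$. Their computational gain, however, comes from taking $D<m$, and they observe that most of the discriminating power survives with $D=200$. In this work we ask how small $D$ can be before two different images receive the same descriptor.

**First-order and second-order pooling.** The mean of the Fourier features samples the Fourier transform of the feature distribution at $\omega_1,\dots,\omega_D$. Their second moments sample it at all $\omega_a\pm\omega_b$. A count of coordinates therefore suggests that $D$ of order $\sqrt{mn}$ could suffice for features in $\mathbb R^n$. The difficulty is that these samples are highly dependent. They have only $nD$ random parameters, far fewer than the $2mn$ parameters available for constructing a pair of indistinguishable images.

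**Contributions of this work.** We prove that the count gives the correct order. One draw of the frequencies works for all images at once, with no assumption that the feature vectors are separated, bounded, generic or on a grid. This gives a quadratic separation between first-order and second-order pooling in the number of random features required. We identify exactly what is lost by centering, and we deduce that on bounded domains the approximate distance of [12] distinguishes the same images as the exact distance. The results concern exact identifiability. They do not bound the conditioning of the descriptor.

**Previous and related work.** The closest result is the finite witness theorem of Amir, Gortler, Avni, Ravina and Dym [1], which is related to an earlier theorem of Sontag [17]. It shows that sums of $2mn+1$ generic analytic neurons determine every multiset, and it gives $D=O(mn)$ here. It needs a fresh random parameter for each condition, so it cannot give a bound sublinear in $m$. Dimension lower bounds for sum pooling appear in [18].

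Compressive learning [9], [4] gives stable recovery of separated mixtures from first-order Fourier sketches, whose size is at least linear in the number of components. Sampling errors for Riemannian distances between covariance operators are studied in [11].

The use of pairwise differences to obtain $D^2$ measurements from $D$ sensors is classical in array processing. Nested arrays [14] achieve this with designed positions. For random positions, Hügel, Rauhut and Strohmer [10] prove recovery of a given sparse scene on a grid, a guarantee which is not uniform over scenes. Uniform guarantees for quadratic measurements are known for matrices with independent columns [8], which Fourier matrices do not have. On a bounded interval one can count the zeros of an exponential sum. For $n\ge2$, we know of no earlier bound for random frequencies that is sublinear in $m$ and covers all configurations.

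**Organization.** Section 2 recalls the descriptors. Section 3 states the main results, and Section 4 extends them to weighted features and summarizes the argument. Section 5 lists what remains open. The proofs are in Appendix A.

## 2 COVARIANCE OPERATORS AND THEIR APPROXIMATIONS

### 2.1 Exact and approximate Log-HS distances

Let $\mathbf x=[x_1,\dots,x_m]$ be a data matrix with columns in $\mathbb R^n$. We write $\mathbf x\sim\mathbf y$ if the two matrices differ by a permutation of columns. For a feature map $\Phi$ with values in a Hilbert space, the mean, second moment and covariance are

$$\bar\Phi(\mathbf x)=\frac1m\sum_{k}\Phi(x_k),\qquad M_{\Phi(\mathbf x)}=\frac1m\sum_k\Phi(x_k)^{\otimes2},\qquad C_{\Phi(\mathbf x)}=M_{\Phi(\mathbf x)}-\bar\Phi(\mathbf x)^{\otimes2}.$$

With a common regularization parameter $\gamma>0$, the Log-HS distance is

$$d_\Phi(\mathbf x,\mathbf y)=\|\log(C_{\Phi(\mathbf x)}+\gamma I)-\log(C_{\Phi(\mathbf y)}+\gamma I)\|_{\rm HS}.\tag{1}$$

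It vanishes precisely when the covariances agree. The *exact* distance uses the feature map of a Gaussian kernel. The *approximate* distance uses

$$\hat\Phi_D(x)=D^{-1/2}\big(\cos\langle\omega_j,x\rangle,\ \sin\langle\omega_j,x\rangle\big)_{j=1}^D\in\mathbb R^{2D},\tag{2}$$

with independent Gaussian frequencies. We abbreviate the second moment and covariance for (2) as $M_D(\mathbf x)$ and $C_D(\mathbf x)$, and put $\omega=(\omega_1,\dots,\omega_D)\in\mathbb R^{nD}$.

### 2.2 The ambiguity caused by centering

Suppose that $\mathbf x$ consists of a data matrix $\mathbf z$ and $h<m$ copies of a point $u$. With $c=h/m$,

$$C_{\Phi(\mathbf x)}=(1-c)C_{\Phi(\mathbf z)}+c(1-c)\big(\Phi(u)-\bar\Phi(\mathbf z)\big)^{\otimes2}.\tag{3}$$

Let $\mathbf y$ be obtained, up to permutation, by replacing these copies of $u$ with copies of $v\ne u$. We call $\mathbf y$ a *reflection* of $\mathbf x$ if

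$$\bar\Phi(\mathbf z)=\tfrac12\big(\Phi(u)+\Phi(v)\big).\tag{4}$$

We also count the case $h=m$, in which both covariances vanish, as a reflection. For every feature map, reflections preserve the covariance.

## 3 LOSSLESS APPROXIMATE DESCRIPTORS

**Key theoretical question I.** How many random frequencies are needed for the descriptor to determine every data matrix?

Below, "almost every" refers to Lebesgue measure. The statements thus hold almost surely for any frequency distribution with a density.

**Theorem 1.** *For every $\varepsilon>0$ there is an $m_0$ with the following property. Assume that*

$$m\ge m_0,\qquad n\le m^{1/6},\qquad D\ge(2+\varepsilon)\sqrt{mn}.$$

*Then for almost every $\omega$, and for all $\mathbf x,\mathbf y\in(\mathbb R^n)^m$:*

1. *$M_D(\mathbf x)=M_D(\mathbf y)$ if and only if $\mathbf x\sim\mathbf y$.*
2. *$C_D(\mathbf x)=C_D(\mathbf y)$ if and only if $\mathbf x\sim\mathbf y$ or $\mathbf y$ is a reflection of $\mathbf x$ for $\hat\Phi_D$.*

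The following elementary bound shows that no choice of frequencies improves on this by more than a factor of about $2\sqrt2$.

**Theorem 2.** *Let $m\ge2$, let $\mathcal X\subset\mathbb R^n$ have nonempty interior, and let $\omega$ be arbitrary. If $D(2D+1)<mn$, then each of $M_D$ and $C_D$ takes equal values on some pair in $\mathcal X^m$ whose exact Log-HS distance is positive. The same holds for the mean of $\hat\Phi_D$ if $2D<mn$.*

**Key theoretical question II.** When does the approximate Log-HS distance distinguish all the images that the exact distance distinguishes?

A reflection for $\hat\Phi_D$ need not be one for the Gaussian kernel. On bounded domains this discrepancy disappears.

**Theorem 3.** *Fix $n$, $\varepsilon>0$ and a bounded set $\mathcal X\subset\mathbb R^n$. Let $\omega_1,\omega_2,\dots$ be the independent Gaussian frequencies of (2). Almost surely, for all sufficiently large $m$, all $D\ge(2+\varepsilon)\sqrt{mn}$ and all $\mathbf x,\mathbf y\in\mathcal X^m$, the approximate Log-HS distance vanishes if and only if the exact one does.*

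### 3.1 Universal two-layer kernels

Under the hypotheses of Theorem 1, the map $\mathbf x\mapsto\log(M_D(\mathbf x)+\gamma I)$ is continuous and injective on multisets. A Gaussian kernel composed with a continuous injection of a compact metric space into a Hilbert space is universal [6]. Hence, for compact $\mathcal X$, the RKHS of

$$\exp\big(-\|\log(M_D(\mathbf x)+\gamma I)-\log(M_D(\mathbf y)+\gamma I)\|_F^2/\sigma^2\big)$$

is dense in the continuous permutation-invariant functions on $\mathcal X^m$.

### 3.2 Computational complexity

For $D$ of order $\sqrt{mn}$, forming a descriptor and its logarithm takes $O(m^2n)$ operations per image. Each distance then takes $O(mn)$ operations, which is linear in the size of a data matrix. For $N$ images the total is $O(Nm^2n+N^2mn)$, compared with $O(N^2m^3)$ for the exact distance.

## 4 WEIGHTED FEATURES

The square-root dependence on $m$ persists when the points carry unknown weights.

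**Theorem 4.** *There is an absolute constant $C_0$ such that the following holds for all $m,n\ge1$ and $D\ge C_0n^3\sqrt m\,\log^9(2mn)$. For almost every $\omega$, a complex measure $\mu$ on $\mathbb R^n$ with at most $m$ atoms is determined, among all such measures, by the numbers*

$$\int e^{i\langle\omega_a-\omega_b,x\rangle}\,d\mu(x),\qquad 1\le a,b\le D.$$

*In particular, it is determined by $\int\hat\Phi_D^{\otimes2}\,d\mu$.*

**Implications of Theorem 4.** For positive weights, these numbers form the noiseless covariance matrix of a sensor array observing uncorrelated far-field sources. In fixed dimension, $D$ randomly placed sensors therefore identify every configuration of up to $D^2/\operatorname{polylog}D$ sources.

### Summary of the argument

If collisions occur with positive probability, they can be chosen analytically in $\omega$. This produces an exponential sum $F$, with moving support, that is constrained at every $\omega_a+\omega_b$.

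- The Ax–Schanuel theorem allows only about $2mn$ independent algebraic relations among the exponentials involved. Once $\binom D2$ exceeds this number, many pairs contribute redundant relations.
- At a typical redundant pair, $F$ splits into vanishing subsums along the cosets of a small rational subspace.
- A covering argument finds one subsum that vanishes at many pairs. Iteration leaves a subsum whose support has $o(D)$ parameters.
- Such a support can be held fixed while most frequencies move freely, which gives a contradiction.

The first step is in the spirit of the Schanuel property for generic powers [3]. The second adapts the classical tangent-space argument for sums of subvarieties of algebraic groups; see [7].

## 5 CONCLUSION, DISCUSSION, AND FUTURE WORK

Second-order pooling of random Fourier features becomes lossless at $D=\Theta(\sqrt{mn})$, well inside the range $D<m$ in which it saves computation. Several questions remain. The optimal constant lies between $1/\sqrt2$ and $2$, and we have not optimized the restriction on $n$ or the extra factors in Theorem 4. The proofs give neither a decoding algorithm nor a noise tolerance. They also do not cover a prescribed deterministic sequence, such as the Halton frequencies used in [12].

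## APPENDIX A
## PROOFS FOR MAIN MATHEMATICAL RESULTS

Let $U\subset\mathbb R^{nD}$ be an open ball, and let $\mathbb K$ be the fraction field of the complex-valued real-analytic functions on $U$. The coordinates $\omega_{j\alpha}$ are elements of $\mathbb K$, algebraically independent over $\mathbb C$. For a real-valued analytic function $y$, write $e(y)=e^{iy}$. For a set $Z$ of such functions, write $e(Z)=\{e(y):y\in Z\}$. We denote transcendence degree by $\operatorname{td}$.

Let $\Bbbk\subset\mathbb K$ be a subfield and $\Omega_{\mathbb K/\Bbbk}$ the space of Kähler differentials. The $\mathbb K$-span of $dz_1,\dots,dz_h$ has dimension $\operatorname{td}_\Bbbk\Bbbk(z_1,\dots,z_h)$. For an intermediate field $E$, the map $\Omega_{E/\Bbbk}\to\Omega_{\mathbb K/\Bbbk}$ is injective. We write $d\log z=dz/z$ and use two published results.

**Ax** [2, Theorem 3]. *If $y_1,\dots,y_h$ are $\mathbb Q$-linearly independent modulo constants, then $\operatorname{td}_{\mathbb C}\mathbb C(y_1,\dots,y_h,e(y_1),\dots,e(y_h))\ge h$.*

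**Rosenlicht** [16, Proposition 4]. *Let $\lambda_1,\dots,\lambda_h\in\Bbbk$ be $\mathbb Q$-linearly independent and $z_1,\dots,z_h\in\mathbb K^*$. If $\sum_j\lambda_j\,d\log z_j=0$ in $\Omega_{\mathbb K/\Bbbk}$, then every $z_j$ is algebraic over $\Bbbk$.*

Now fix a field $\mathbb C\subset\Bbbk\subset\mathbb K$ with $q=\operatorname{td}_{\mathbb C}\Bbbk<\infty$. A *sum* is an expression

$$F(\xi)=\sum_{x\in S}c_x\,e(\langle\xi,x\rangle).$$

Here $S$ is a set of at most $2m$ analytic maps $U\to\mathbb R^n$, which contains $0$ and whose members have distinct values at every point. The coefficients $c_x\in\Bbbk$ are analytic and nowhere zero. A *subsum* is obtained by keeping a nonempty subset of $S$ and translating it to contain $0$. Translation does not affect vanishing. We identify a *pair* $\{a,b\}\subset\{1,\dots,D\}$, $a\ne b$, with $\xi=\omega_a+\omega_b$.

Let $X$ be the $\mathbb Q$-span of $S$. Dimensions are over $\mathbb Q$ unless indicated otherwise. For a subspace $V\subset X$, let $r(V)$ be the dimension over $\mathbb Q(\omega)$ of the span of all coordinates of all members of $V$. This function is subadditive, and $r(V)\le n\dim V$. Put

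$$\ell=\dim X,\qquad r=r(X),\qquad p=r+nD+q,\qquad L=\log_2\big(2m(D+n)\big).$$

For $I\subset\{1,\dots,D\}$ and $j\notin I$, define

$$Y_I=\sum_{a\in I}\langle\omega_a,X\rangle,\qquad Y=Y_{\{1,\dots,D\}},\qquad W(j,I)=\{x\in X:\langle\omega_j,x\rangle\in Y_I\}.$$

The *defect* of a subspace $Z\subset Y$ is $\operatorname{def}Z=\dim Z-\operatorname{td}_\Bbbk\Bbbk(e(Z))$.

**Lemma 1.** *The defect is nondecreasing under inclusion, and $0\le\operatorname{def}Z\le p$.*

*Proof.* Adding a basis vector raises the transcendence degree by at most one. This gives monotonicity and nonnegativity.

Let $h=\dim(Y\cap\mathbb C)$. Constants that are independent over $\mathbb Q$ remain independent over $\mathbb Q(\omega)$. A basis of $Y\cap\mathbb C$ thus extends to a $\mathbb Q(\omega)$-basis of the span of the coordinates of $X$, and this span contains $Y$. Hence $\operatorname{td}_{\mathbb C}\mathbb C(Y)\le nD+r-h$. By Ax's theorem,

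$$\operatorname{td}_{\mathbb C}\mathbb C(e(Y))\ge(\dim Y-h)-(nD+r-h).$$

Passing from $\mathbb C$ to $\Bbbk$ costs at most $q$, so $\operatorname{def}Y\le p$. $\square$

Since the support depends on $\omega$, the spaces $W(j,I)$ can be nonzero. The next two lemmas bound their size.

**Lemma 2.** *There is a nondecreasing set function $0\le\sigma(I)\le n\ell$ such that*

$$r(W(j,I))\le n\big(\sigma(I\cup\{j\})-\sigma(I)\big).$$

*Proof.* Let $R_I\subset\mathbb Q(\omega)^n\otimes_{\mathbb Q}X$ be the $\mathbb Q(\omega)$-span of the tensors $\sum_{a\in I}\omega_a\otimes x_a$, with $x_a\in X$, for which $\sum_{a\in I}\langle\omega_a,x_a\rangle=0$. Let $\sigma(I)$ be its dimension over $\mathbb Q(\omega)$. The space $R_I$ is defined over $\mathbb Q_I=\mathbb Q(\omega_a:a\in I)$.

For each member $x$ of a basis of $W(j,I)$, the space $R_{I\cup\{j\}}$ contains a tensor $\omega_j\otimes x+z_x$ with $z_x$ defined over $\mathbb Q_I$. Modulo $R_I$, these tensors are the columns of a matrix $Z_0+\sum_\alpha\omega_{j\alpha}Z_\alpha$, where $Z_0,\dots,Z_n$ have entries in $\mathbb Q_I$. Its rank is at most $\rho=\sigma(I\cup\{j\})-\sigma(I)$.

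The $\omega_{j\alpha}$ are indeterminates over $\mathbb Q_I$. Taking the coefficient of $\omega_{j\alpha}^{\rho+1}$ in each minor of size $\rho+1$ shows that $\operatorname{rank}Z_\alpha\le\rho$. The map $u\otimes x\mapsto\langle u,x\rangle$ is $\mathbb Q(\omega)$-linear and kills $R_I$. It sends the columns of $Z_\alpha$ to the $\alpha$-th coordinates of the basis vectors. Summing over $\alpha$ proves the claim. $\square$

**Lemma 3.** *Let $1\le u\le t\le D$. For a uniformly random set $I$ of size $u-1$ and a uniformly random $j\notin I$,*

$$\mathbb E\dim W(j,I)\le6\ell L(n^2+t)/D.$$

*Proof.* We use a standard entropy estimate. Let $A$ be a finite subset of a Cartesian product. Count the pairs consisting of a point of $A$ and a factor such that another point of $A$ differs from it only in that factor. Their number is at most

$$|A|\log_2|A|.\tag{5}$$

Indeed, a uniform point $z\in A$ satisfies $\sum_jH(z_j\mid z_{-j})\le H(z)$, and each term on the left is at least the probability of having a neighbor in factor $j$.

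Choose a $\mathbb Q(\omega)$-basis for the span of the coordinates of $X$ and clear denominators. All coordinates then lie in a free $\mathbb Q[\omega]$-module. Identify its monomials with points of $\mathbb Z^{nD}\times\mathbb Z$, ordered lexicographically, and write $\operatorname{in}(\cdot)$ for the leading monomial. The set $A$ of leading monomials of nonzero coordinates of members of $X$ has at most $n\ell$ elements.

Fix $j$. To each nonzero $x\in X$, assign the lexicographically largest of the pairs $(\omega_{j\alpha}\operatorname{in}(x_\alpha),\alpha)$ with $x_\alpha\ne0$. This is a leading term for a total order on vector monomials, so it takes exactly $\ell$ values. Each value defines a lattice edge from $\operatorname{in}(x_\alpha)\in A$ to the *top* $\omega_{j\alpha}\operatorname{in}(x_\alpha)$. As $j$ varies, we obtain $D\ell$ distinct edges. We discard two kinds.

First, discard an edge with label $(j,\alpha)$ if its top also equals $\omega_{j\alpha'}z$ for some $\alpha'\ne\alpha$ and $z\in A$. Apply (5) to $A$, treating the $n$ exponents belonging to each frequency as one factor. This shows that at most $n^2\ell L$ edges are discarded.

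Second, discard the edges whose top is shared by more than $2L$ edges. If there are $g$ such edges, they have at most $g/(2L)$ tops. Apply (5) to the union of these tops with $A$, treating each coordinate as a factor. We get $g\le(g/(2L)+n\ell)L$, so $g\le2n\ell L$.

At least $D\ell-3n^2\ell L$ edges remain. Those with a given $j$ have distinct tops, and each top is the leading monomial of a member of $\langle\omega_j,X\rangle$. At most $D\ell L$ pairs of remaining edges share a top. Counting distinct tops gives, for a random set $J$ of size $v$,

$$\mathbb E\dim Y_J\ge v\ell-v\ell L(3n^2+v)/D.$$

Let $\kappa_u$ be the expectation in the lemma. It is nondecreasing in $u$, and $\kappa_1+\dots+\kappa_v=v\ell-\mathbb E\dim Y_J$. If $2t\le D$, taking $v=2t$ gives $\kappa_t\le2\ell L(3n^2+2t)/D$. If $2t>D$, the claim follows from $\kappa_u\le\ell$. $\square$

The next lemma is the main step.

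**Lemma 4.** *There are subspaces $V_\xi\subset X$, one for each pair, with the following properties.*

1. *If $F(\xi)\in\Bbbk$, then the terms of $F(\xi)$ in each coset of $V_\xi$, other than $V_\xi$ itself, add up to zero.*
2. *For every $I$, all but at most $p$ pairs $\xi=\{a,b\}\subset I$ satisfy*

$$\dim\frac{V_\xi}{(V_\xi\cap W_a)+(V_\xi\cap W_b)}\le\operatorname{def}Y_I-\operatorname{def}Y_{I\setminus\{a,b\}},\tag{6}$$

*where $W_a=W(a,I\setminus\{a\})$ and $W_b=W(b,I\setminus\{b\})$.*

*Proof.* The function $f_\xi(V)=\dim V-\operatorname{td}_\Bbbk\Bbbk(e(\langle\xi,V\rangle))$ is nondecreasing. Choose $V_\xi$ minimal subject to $f_\xi(V_\xi)=f_\xi(X)$, and put $E_\xi=\Bbbk(e(\langle\xi,V_\xi\rangle))$.

Take a basis $z_1,\dots,z_g$ of a complement of $V_\xi$, scaled so that $S\subset V_\xi+\sum_j\mathbb Zz_j$. The elements $e(\langle\xi,z_j\rangle)$ are algebraically independent over $E_\xi$, and $F(\xi)$ is a Laurent polynomial in them over $E_\xi$. If it lies in $\Bbbk$, every nonconstant term vanishes. This proves part 1.

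For part 2, let $N_\xi$ be the kernel of the map

$$E_\xi\otimes_{\mathbb Q}V_\xi\to\Omega_{\mathbb K/\Bbbk},\qquad\lambda\otimes x\mapsto\lambda\,d\log e(\langle\xi,x\rangle).$$

Its dimension over $E_\xi$ is $f_\xi(V_\xi)$. By minimality,

$$N_\xi\subset E_\xi\otimes V',\quad V'\subset V_\xi\qquad\Longrightarrow\qquad V'=V_\xi.\tag{7}$$

Let $\Theta_\xi\subset\mathbb K\otimes_{\mathbb Q}Y$ be the $\mathbb K$-span of the image of $N_\xi$ under $x\mapsto\langle\xi,x\rangle$. All the spaces $\Theta_\xi$ lie in the kernel of $\lambda\otimes y\mapsto\lambda\,d\log e(y)$, whose $\mathbb K$-dimension is $\operatorname{def}Y\le p$.

Call $\xi\subset I$ *redundant* if $\Theta_\xi$ lies in the sum of the $\Theta_{\xi'}$ over the other pairs $\xi'\subset I$. For each nonredundant pair, pick a vector of $\Theta_\xi$ outside that sum. These vectors are linearly independent, so at most $p$ pairs are nonredundant.

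Let $\xi=\{a,b\}$ be redundant. Write $V=V_\xi$ and $J=I\setminus\{a,b\}$. The definitions of $W_a$ and $W_b$ give

$$Z_0:=Y_J+\langle\omega_a,W_a\rangle=Y_J+\langle\omega_b,W_b\rangle,\qquad Y_I/Z_0\cong X/W_a\oplus X/W_b.\tag{8}$$

Put $\Bbbk_0=\Bbbk(e(Z_0))$. Logarithmic differentiation induces a map $\mathbb K\otimes(Y_I/Z_0)\to\Omega_{\mathbb K/\Bbbk_0}$. Every pair $\xi'\ne\xi$ omits $a$ or $b$. The image of $\Theta_{\xi'}$ therefore lies in a single summand of (8), and also in the kernel of this map.

A tensor $\nu\in N_\xi$ has image $(\nu,\nu)$ in (8). By redundancy, each of its two components lies in the kernel separately. Writing $\nu=\sum_h\lambda_h\otimes x_h$ with $\mathbb Q$-independent $\lambda_h\in E_\xi$, we obtain

$$\sum_h\lambda_h\,d\log e(\langle\omega_a,x_h\rangle)=0\quad\text{in }\Omega_{\mathbb K/\Bbbk_0}.$$

The same relation holds over the compositum $\Bbbk_1=\Bbbk_0E_\xi$. By Rosenlicht's result, every $e(\langle\omega_a,x_h\rangle)$ is algebraic over $\Bbbk_1$. By (7), the vectors $x_h$ arising from all $\nu\in N_\xi$ span $V$. The argument also applies to $b$.

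Thus, with $Z_1=Z_0+\langle\omega_a,V\rangle+\langle\omega_b,V\rangle$,

$$\operatorname{td}_{\Bbbk_0}\Bbbk(e(Z_1))\le\operatorname{td}_{\Bbbk_0}\Bbbk_1\le\dim V-\dim(V\cap W_a\cap W_b).$$

On the other hand, (8) gives

$$\dim Z_1/Z_0=2\dim V-\dim(V\cap W_a)-\dim(V\cap W_b).$$

Subtracting shows that $\operatorname{def}Z_1-\operatorname{def}Z_0$ is at least the left side of (6). Since $Y_J\subset Z_0\subset Z_1\subset Y_I$, Lemma 1 finishes the proof. $\square$

**Lemma 5.** *Let $0<\eta\le1/4$, let $t$ be an integer with $1/\eta\le t\le D$, and put $\theta=2p/((1-2\eta)^2t^2)$. Suppose that $F(\xi)\in\Bbbk$ for a fraction at least $\delta$ of the pairs. Then there is a subsum $F'$ whose parameters satisfy $\ell'\le\ell$, $r'\le r$ and*

$$r'\le\frac{2nL(n\ell+p)}{\eta^3t},\qquad\ell'\le\frac{12L^2(n^2+t)}{\eta^2D}\,\ell+\frac{2Lp}{\eta^3t}.\tag{9}$$

*Moreover, either $F'=F$, or $F'$ vanishes at a fraction at least $\delta-\theta-6\eta$ of the pairs.*

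*Proof.* Choose $u$ uniformly among the $\lceil\eta t\rceil$ largest integers not exceeding $t$. Choose a uniform set $I$ of size $u$, and then distinct uniform $a,b\in I$. The pair $\xi=\{a,b\}$ is uniform among all pairs. Since $u-1\ge(1-2\eta)t$, inequality (6) fails with probability at most $\theta$.

Let $\Delta$ be the right side of (6). Telescoping over $u$ and using Lemmas 1 and 2, we get

$$\mathbb E\Delta\le\frac{2p}{\eta t},\qquad\mathbb E\,r(W_a)=\mathbb E\,r(W_b)\le\frac{n^2\ell}{\eta t}.$$

When (6) holds, we have $r(V_\xi)\le r(W_a)+r(W_b)+n\Delta$ and $\dim V_\xi\le\dim W_a+\dim W_b+\Delta$. By Lemma 3 and Markov's inequality, there is a set $\mathcal G$ of pairs, of density at least $\delta-\theta-2\eta$, on which $F(\xi)\in\Bbbk$ and

$$r(V_\xi)\le\frac{2n(n\ell+p)}{\eta^2t},\qquad\dim V_\xi\le\frac{12\ell L(n^2+t)}{\eta D}+\frac{2p}{\eta^2t}.$$

Let $N(V)$ be the number of cosets of $V$ that meet $S$. Start with $X'=0$. As long as some $\xi\in\mathcal G$ satisfies $N(X'+V_\xi)\le(1-\eta)N(X')$, replace $X'$ by $X'+V_\xi$. This happens at most $L/\eta$ times. Any subsum supported on one coset of the final $X'$ therefore satisfies (9). If $N(X')=1$, take $F'=F$.

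Otherwise, put $N=N(X')\ge2$. Call one of these $N$ cosets *isolated* for $\xi$ if no other lies in the same coset of $X'+V_\xi$. By the stopping rule, fewer than $2\eta N$ cosets fail to be isolated for each $\xi\in\mathcal G$. At least $N/2$ cosets avoid the origin, so one of them is isolated for a fraction at least $1-4\eta$ of $\mathcal G$.

For each such $\xi$, the points of $S$ in this coset form a union of classes of $S$ modulo $V_\xi$, none containing $0$. The corresponding subsum vanishes at $\xi$ by Lemma 4. $\square$

We need four further lemmas, of an analytic nature.

**Lemma 6.** *Suppose that finitely many real-analytic equations and non-equalities in $(\omega,z)\in\mathbb R^{nD}\times\mathbb R^k$ are solvable in $z$ for a set of $\omega$ that is not null. Then they have an analytic solution $z(\omega)$ on some open ball.*

*Proof.* The solution set is semianalytic, hence a countable union of analytic submanifolds [5]. By Sard's theorem, the projection to $\omega$ is a submersion at some point of one of them. It has a local analytic section there. $\square$

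**Lemma 7.** *For any sum, there is a submanifold of $U$ on which all members of $S$ are constant, while some $D-n\ell$ or more of the frequencies range over an open set.*

We call these frequencies *free*.

*Proof.* A basis of $X$ defines an analytic map $U\to\mathbb R^{n\ell}$. Near a point of maximal rank, its level set is a graph over all but at most $n\ell$ coordinates of $\omega$. Omit the frequencies containing the exceptional coordinates. $\square$

**Lemma 8.** *Fix distinct $x_1,\dots,x_s\in\mathbb R^n$ and a set $\mathcal G$ of at least $s$ pairs. For almost every $\omega$, the matrix $(e^{i\langle\xi,x_k\rangle})_{\xi\in\mathcal G,\,k\le s}$ has rank $s$.*

*Proof.* Distinct exponentials are linearly independent. Hence, almost everywhere, all minors of $(e^{i\langle\omega_j,x_k\rangle})_{j,k}$ are nonzero. Choose $z\in\mathbb R^n$ and order the points so that $\langle z,x_1\rangle>\dots>\langle z,x_s\rangle$.

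Reveal the frequencies one at a time. Suppose that the pairs among earlier indices leave a null space of dimension $\kappa$, and that the new index $a$ forms $g$ pairs of $\mathcal G$ with earlier indices. Put $h=\min(\kappa,g)$ and select $h$ such indices $b_\beta$. Select null vectors $c^1,\dots,c^h$ whose first nonzero entries equal $1$ and occur at distinct positions $k_1,\dots,k_h$. The determinant

$$\det\Big(\sum_kc_k^\alpha e^{i\langle\omega_a+\omega_{b_\beta},x_k\rangle}\Big)_{\alpha,\beta\le h}$$

is an entire function of $\omega_a$. Set $\omega_a=-i\tau z$, divide row $\alpha$ by $e^{\tau\langle z,x_{k_\alpha}\rangle}$, and let $\tau\to+\infty$. The limit is one of the nonzero minors above. For almost every real $\omega_a$, the nullity therefore drops by $h$. After all steps it is zero. $\square$

**Lemma 9.** *Let $\mathcal X$ be a closed ball and let $\omega_1,\omega_2,\dots$ be dense in $\mathbb R^n$. There is a $D_0$ such that the following holds for all $D\ge D_0$ and all $u\ne v$ in $\mathcal X$. The only probability measure $\rho$ on $\mathcal X$ with $\int\hat\Phi_D\,d\rho=\frac12(\hat\Phi_D(u)+\hat\Phi_D(v))$ is $\frac12(\delta_u+\delta_v)$.*

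*Proof.* Let $\|\cdot\|$ be the $C^4$ norm on the concentric ball with three times the radius. The constants below depend only on $\mathcal X$. Put $\lambda=\rho-\frac12(\delta_u+\delta_v)$, and let $A$ be its norm as a functional on polynomials of degree at most four.

Use orthonormal coordinates $(\tau,z)\in\mathbb R\times\mathbb R^{n-1}$ with $u=(0,0)$ and $v=(\tau_1,0)$. Let $Q=\tau^2(\tau-\tau_1)^2+|z|^2$. Given $f\in C^4$, let $a(\tau)$ be the cubic Hermite interpolant of $f(\tau,0)$ at $0,\tau_1$. Let $b(\tau)$ be the linear interpolant of $\nabla_zf(\tau,0)$ at the same nodes, and put $P=a(\tau)+\langle b(\tau),z\rangle$. Divided differences and Taylor's formula give, uniformly in $u,v$,

$$\|P\|\le C\|f\|,\qquad|f-P|\le C\|f\|\,Q\quad\text{on }\mathcal X.$$

Since $Q(u)=Q(v)=0$, it follows that

$$|\lambda(f)|\le|\lambda(P)|+C\|f\|\lambda(Q)\le C'A\|f\|.$$

The closed span of the features in $C^4$ contains the sines and cosines of all frequencies. It therefore contains their derivatives with respect to the frequency at zero, and hence all polynomials. Choose $D_0$ so that every polynomial of degree at most four and norm one is within $1/(2C')$ of the span of the features with $j\le D_0$.

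The functional $\lambda$ kills this span, so $A\le A/2$ and $A=0$. Now $\lambda(Q)=0$ forces $\rho$ to be supported on $\{u,v\}$, and $\lambda(\tau)=0$ forces equal weights. $\square$

***Proof of Theorem 1.*** Discarding frequencies, we may assume that $D=\lceil(2+\varepsilon)\sqrt{mn}\rceil$ while proving the following two claims. Let $\mu,\nu$ be the empirical measures of $\mathbf x,\mathbf y$, and let $s$ be the number of atoms of $\mu-\nu$. For almost every $\omega$:

- equality of the second moments forces $s=0$;
- equality of the covariances forces $s\le2$.

Suppose that one claim fails. There are finitely many patterns of coincidence among the $2m$ points. By Lemma 6, there is an analytic family of counterexamples on a ball $U$ with a fixed pattern. Let $x_*$ be an atom of $\mu-\nu$, and define

$$F(\xi)=\int e^{i\langle\xi,x-x_*\rangle}\,d(\mu-\nu),\qquad G(\xi)=\frac12\int e^{i\langle\xi,x-x_*\rangle}\,d(\mu+\nu).$$

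Then $F$ is a sum with constant coefficients. Equal second moments give $F(\omega_a+\omega_b)=0$. Equal covariances give

$$F(\omega_a+\omega_b)=F(\omega_a)G(\omega_b)+G(\omega_a)F(\omega_b).\tag{10}$$

In both cases, every value of $F$ at a pair lies in $\Bbbk=\mathbb C(F(\omega_j),G(\omega_j):j\le D)$. We have $q\le2D$ and $p\le2mn+(n+2)D$.

Fix $\eta>0$ so small that $(1-2\eta)^{-2}(1+\varepsilon/2)^{-2}<1-50\eta$. Asymptotic notation refers to $m\to\infty$, with constants depending only on $\varepsilon$. Note that $n\le D^{2/7}$ and $L=\Theta(\log D)$.

Apply Lemma 5 with $\delta=1$ and $t=D$. Here $\theta\le1-50\eta+o(1)$. The resulting subsum has $r=O(nLD)$, and hence $p=O(nLD)$.

Apply Lemma 5 six more times with $t=\lceil L\sqrt{nD}\rceil$. Each application has $\theta=O(1/L)$ and, for large $m$, gives

$$\ell'\le D^{-1/3}\ell+O(L\sqrt{nD}).$$

Initially $\ell\le2m\le D^2$. The final subsum $F_*$ therefore satisfies

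$$n\ell=O(Ln^{3/2}\sqrt D)=O(LD^{13/14})=o(D).$$

Either $F_*=F$, or $F_*$ vanishes at a fraction at least $50\eta-42\eta-o(1)\ge\eta$ of the pairs.

Apply Lemma 7 to $F_*$. On the resulting submanifold, $F_*$ is a fixed nonzero analytic function of $\xi$, and all but $o(D)$ frequencies are free. If $F_*$ vanishes at a fraction $\eta$ of the pairs, it vanishes at a pair of free frequencies. It then vanishes on an open set, which is impossible. This settles the claim about second moments, and leaves only the case $F_*=F$ for covariances.

In that case take six free frequencies. By (10), the matrix $(F(\omega_{a_j}+\omega_{b_k}))_{j,k\le3}$ is singular on an open set, and so for all values of these frequencies. But

$$F(\xi+\xi')=\sum_{x\in S}c_x\,e^{i\langle\xi,x\rangle}e^{i\langle\xi',x\rangle}$$

is a kernel of rank $s$. Thus $s\le2$, a contradiction.

The two claims now hold for the original $D$ as well, and the first is part 1. Applied to constant data matrices, it shows that $\hat\Phi_D$ is injective.

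For part 2, the case $s=1$ is impossible because $\mu-\nu$ has total mass zero. If $s=2$, then $\mathbf y$ arises from $\mathbf x$ by replacing $h$ copies of $u$ with copies of $v$. When $h<m$, equation (3) and $\hat\Phi_D(u)\ne\hat\Phi_D(v)$ show that the covariances agree exactly when (4) holds. $\square$

***Proof of Theorem 2.*** Restrict the columns to $m$ disjoint open balls in $\mathcal X$. This gives an open subset of $\mathbb R^{mn}$ on which different data matrices have different supports. By invariance of domain, no continuous map from it into a Euclidean space of smaller dimension is injective. The two matrix descriptors lie in spaces of dimension $D(2D+1)$, and the mean lies in $\mathbb R^{2D}$.

The Gaussian RKHS interpolates arbitrary values on finite sets. For two such data matrices, it contains a function equal to one at a column of the first and zero at all other columns of both. The two variances of this function differ, so the exact covariance operators differ. $\square$

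***Proof of Theorem 3.*** We may enlarge $\mathcal X$ to a closed ball. Almost surely, the frequencies are dense and Theorem 1 holds for all admissible $(m,D)$. Take $m$ large enough that Theorem 1 applies and $D\ge D_0$ in Lemma 9.

Suppose that the approximate distance vanishes and $\mathbf x\not\sim\mathbf y$. Then $\mathbf y$ is a reflection of $\mathbf x$ for $\hat\Phi_D$. Either both data matrices are constant, or Lemma 9 shows that $\mathbf z$ has empirical measure $\frac12(\delta_u+\delta_v)$. In both cases $\mathbf y$ is a reflection for every feature map, so the exact distance vanishes.

Conversely, equal exact covariance operators give equal covariances for all pairs of functions in the Gaussian RKHS. By interpolation on the columns of $\mathbf x$ and $\mathbf y$, the same holds for the coordinates of $\hat\Phi_D$. $\square$

***Proof of Theorem 4.*** We may assume that $D=\lceil C_0n^3\sqrt m\log^9(2mn)\rceil$. Then $D\ge C_1n^3\sqrt m\,L^9$, where $C_1\to\infty$ with $C_0$, uniformly in $m$ and $n$.

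Negate $\lfloor D/2\rfloor$ of the frequencies. This preserves null sets, and the given differences now include at least half of the pairwise sums. If the theorem fails, Lemma 6 gives a sum $F$, with analytic coefficients, that vanishes at these pairs. Take $\Bbbk=\mathbb C(c_x:x\in S)$, so that $p\le p_0:=4mn+nD$.

Put $\eta=1/(96L)$ and $t=\lceil6\sqrt{p_0L}\rceil$. Both $nL^{9/2}\sqrt{p_0}/D$ and $n^2L^4/D$ are $O(C_1^{-1/2})$. For large $C_0$, Lemma 5 therefore applies, with

$$\theta+6\eta\le\frac1{8L},\qquad\ell'\le\frac\ell2+O\big(L^{7/2}\sqrt{p_0}\big).$$

After $\lceil L\rceil\le2L$ applications, we obtain a subsum with $n\ell\le D/16$ that vanishes at a quarter or more of the pairs.

Hold its support fixed by Lemma 7. At least $\frac18\binom D2\ge2m$ of the vanishing pairs consist of free frequencies. For an open set of values of these frequencies, the coefficients of the subsum give a nonzero null vector of the matrix in Lemma 8. This contradicts that lemma. $\square$
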